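# The Exact Classification Rate of Generalized Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast boosting approaches the Bayes risk in the model of Mammen and Tsybakov, where the Bayes boundary is smooth, a margin condition holds, and the regression function is otherwise arbitrary. The minimax regret in this model decays as a power of $n$. For AdaBoost, logistic boosting and $L_2$ boosting of trees of fixed size, with the best possible early stopping, we prove that the worst case regret is of exact order $1/\log\log n$. This is so for every smoothness, every positive margin exponent and every dimension $d\ge2$. For AdaBoost and logistic boosting the lower bound holds with a uniform design, a linear Bayes boundary and arbitrarily little label noise. A lower bound of the same order holds for half-spaces and other base classes. The upper bound is attained by test bed stopping.

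**Keywords:** classification, AdaBoost, Gauss-Southwell algorithm, early stopping, margin condition, minimax rate

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with a common law $P$ on $[0,1]^d\times\{-1,1\}$, $d\ge 2$. Put $\eta(x)=E(Y|X=x)$ and $\operatorname{sgn}0=1$. The rule $\operatorname{sgn}F$ is judged by its regret,

$$\Delta(F)=P(\operatorname{sgn}F(X)\ne Y)-P(\operatorname{sgn}\eta(X)\neq Y)=P\big[\,|\eta|\,1(\operatorname{sgn}F\ne\operatorname{sgn}\eta)\big].$$

Here and below $Pf$ is an expectation and $P_nf$ is a sample mean. Given a convex loss $W$ and a set $\mathcal H$ of base classifiers, boosting reduces $L_n(F)=P_nW(YF(X))$ as follows.

0. Start from $F_0=0$.
1. Choose $h_m\in\mathcal H$ and $a_m\ge0$ to minimize $L_n(F_m+a_mh_m)$.
2. Put $F_{m+1}=F_m+a_mh_m$ and repeat.

The exponential loss gives AdaBoost, Freund and Schapire (1997). For the logistic and quadratic losses see Friedman, Hastie and Tibshirani (2000) and Bühlmann and Yu (2003).

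When the span of $\mathcal H$ is dense, suitably stopped boosting is consistent; see Zhang and Yu (2005), Bickel, Ritov and Zakai (2006), and Bartlett and Traskin (2007). Rates for various versions were given by Bühlmann and Yu (2003), Blanchard, Lugosi and Vayatis (2003), and Wei, Yang and Wainwright (2017), among others. These bound the excess $W$ risk, which controls $\Delta$ through the inequalities of Zhang (2004) and Bartlett, Jordan and McAuliffe (2006). They therefore require $\eta$ itself to be regular.

The minimax theory of classification asks for less. Mammen and Tsybakov (1999) and Tsybakov (2004) assume that the boundary of $\{\eta\geq 0\}$ has smoothness $\ell$ and that $P(|\eta|\le t)\le c_0t^\alpha$. For $\rho=(d-1)/\ell<1$ the minimax regret is then of order

$$n^{-(1+\alpha)/(2+\alpha+\alpha\rho)}.$$

Methods built on the 0–1 loss attain such rates in this and related models; see Tsybakov and van de Geer (2005), Scott and Nowak (2006), and Meyer (2022). Bickel, Ritov and Zakai (2006) set out to place boosting within this theory. For a sieve version of $L_2$ boosting, $\alpha=1$ and a smooth $\eta$, they arrived at the exponent $2\ell/(3\ell+\frac32(d-1))$, close to Tsybakov's $2\ell/(3\ell+d-1)$. Their comparison leaves open what boosting does in the full model. Since only the sign of $F_m$ matters, one might expect roughness of $\eta$ far from the boundary to be harmless. It is harmless for a histogram rule, which has a polynomial rate throughout the model.

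We prove the following.

1. Boosting has no polynomial rate in this model, and not even a rate $(\log n)^{-c}$. With trees of fixed size its worst case regret is at least $c/\log\log n$, even if an oracle selects the best of the first $n^2/(\log n)^{3d+15}$ iterates.
2. This order is exact. Test bed stopping achieves regret $C/\log\log n$ uniformly over the model.

The closest earlier negative result is that of Long and Servedio (2010), who showed that under label noise the minimizer of a convex risk over a small linear space can have the wrong sign. Mansour, Nock and Williamson (2022) attribute that failure to the restricted model class. Our base classes have dense span and our algorithms are consistent. We show that a sign error of the Long–Servedio kind can nevertheless recur at every scale, with a new one always appearing before the last is repaired.

Section 2 gives the conditions and the theorems. Section 3 contains two facts about the sample algorithm. The lower bound is proved in Section 4 and the upper bound in Section 5. The proofs of three lemmas are in the appendices.

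## 2. Conditions and Results

The letters $c,C$ denote positive constants, which may change from line to line and never depend on $m$ or $n$. We make the usual measurability assumptions.

### 2.1 The Algorithms

Throughout, $W$ is one of

$$W_1(t)=e^{-t},\qquad W_2(t)=(1-t/2)^2,\qquad W_3(t)=\log_2(1+4^{-t}).$$

These are the usual losses, scaled so that $W(0)=-W'(0)=1$. Scaling does not change the classifiers. Each satisfies

$$W(t)\ge\max(0,1-t),\qquad 0<W''\le C(1+W),\qquad |W'''|\le CW''. \tag{1}$$

Let $L(F)=PW(YF(X))$, and let $\mathcal H=-\mathcal H$ consist of functions with values $\pm1$. Write $L_n'(F;h)$ for the derivative in the direction $h$. Fix $\nu\in(0,1]$. We call $F_0=0$, $F_{m+1}=F_m+a_mh_m$, with $a_m\ge0$ and $h_m\in\mathcal H$, a *boosting sequence* if the following hold for every $m$.

**B1.** For some minimizer $h_m^*$ of $L_n'(F_m;\cdot)$ over $\mathcal H$,
$$L_n(F_m)-L_n(F_{m+1})\ge\nu\sup_{a}\big\{L_n(F_m)-L_n(F_m+ah_m^*)\big\}.$$

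**B2.** $L_n'(F_{m+1};h_m)\le0$.

This covers the algorithm of Section 1, its version with steepest descent directions, and either of these with the step multiplied by a learning rate $\nu$. If a line search has no minimizer, any step that realizes half of the available decrease will do.

### 2.2 The Base Classes and the Model

Let $\|F\|$ be the infimum of the total variations of the signed measures $\sigma$ with $F=\int h\,d\sigma(h)$. In particular $\|F_m\|\le\sum_{t<m}a_t$. The *$N$-grid* is the division of $[0,1]^d$ into $N^d$ equal cubes, whose boundaries we ignore. A *box* is a product of intervals.

**H1.** $\mathcal H$ is a VC class.

**H2.** Each $h\in\mathcal H$ is nonconstant on at most $CN^{d-1}$ cubes of the $N$-grid.

**H3.** For each box $D$ and $\varepsilon\in(0,1)$ there is $G$ with $0\le G\le1_D$ a.e., $\int(1_D-G)\le\varepsilon\operatorname{vol}(D)$ and $\|G\|\le C\varepsilon^{-C}$.

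By *trees* we mean all classification trees with axis-parallel splits and at most $k_0$ leaves, where $k_0\ge d+1$ is fixed. They satisfy H1 and H2. They include the orthants, so inclusion and exclusion gives H3, and indeed

$$\|1_D\|\le2^d,\qquad \|F1_D\|\le k_02^d\|F\| \quad\text{for every box } D. \tag{2}$$

Half-spaces also satisfy H1–H3, as do trees of fixed size with oblique splits. Only H3 needs comment, and it is checked at the end of Appendix B. Put

$$M_n=\begin{cases}n^2/(\log n)^{3d+15}&\text{for trees,}\\ n/(\log n)^7&\text{for other classes satisfying H1–H3.}\end{cases}$$

Write $x=(x',x_d)$. Let $\Sigma(\ell,L_0)$, $\ell>0$, be the Hölder class of functions $b:[0,1]^{d-1}\to[0,1]$ that differ at $y'$ by at most $L_0|y'-x'|^\ell$ from their Taylor polynomial of degree $\lceil\ell\rceil-1$ at $x'$. The model $\mathcal P$ consists of all $P$ satisfying the following, with fixed constants.

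**T1.** $X$ has a density bounded by $c_1$, where $c_1\ge1$.

**T2.** $\operatorname{sgn}\eta(x)=\operatorname{sgn}(x_d-b(x'))$ almost surely, for some $b\in\Sigma(\ell,L_0)$.

**T3.** $P(|\eta(X)|\le t)\le c_0t^\alpha$ for all $t>0$, where $\alpha>0$.

### 2.3 The Rate

Let $\hat m$ minimize, over $m\le M_n$, the number of errors of $\operatorname{sgn}F_m$ on a test bed of $\lceil n/\log n\rceil$ further observations.

**Theorem 1** *Let $\mathcal H$ be the trees and let $c_0>3^\alpha$. For any algorithm that produces a boosting sequence, and all large $n$,*

$$\frac{c}{\log\log n}\ \le\ \sup_{P\in\mathcal P}E\min_{m\le M_n}\Delta(F_m)\ \le\ \sup_{P\in\mathcal P}E\,\Delta(F_{\hat m})\ \le\ \frac{C}{\log\log n}.$$

*For $W_1$ and $W_3$ it is enough that $c_0>1$.*

This follows from two more precise statements.

**Theorem 2** *Assume H1–H3. There is $\eta_0>0$ with the following property. Let $1=\pi_1\ge\pi_2\ge\cdots$ be such that $j^2\pi_j$ is nondecreasing and $\sum\pi_j\le\Pi$. Then there is a law $P$, with $X$ uniform, $|\eta|\ge\eta_0$, and T2 holding for an infinitely differentiable $b$, such that for $n\geq n_0$, with probability at least $1-C/\log n$, every boosting sequence satisfies*

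$$\Delta(F_m)\ge c\,\pi_{\lceil\log\log(m+3)\rceil}\qquad\text{for all }0\le m\le M_n.$$

*The constants $c,C,n_0$ depend on $(\pi_j)$ only through $\Pi$. For trees, $b$ can be taken affine, and $\eta_0$ can be any number in $(0,1)$ for $W_1,W_3$ and any number in $(0,1/3)$ for $W_2$.*

**Theorem 3** *Suppose that either*

*a) $\mathcal H$ is the trees and T1–T3 hold, or*

*b) H1–H3, T1 and T2 hold, and $|\eta|\ge\eta_0>0$.*

*Then for $n\ge n_0$, with probability at least $1-1/n$, every boosting sequence satisfies $\min_{m\le M_n}\Delta(F_m)\le C/\log\log n$. The constants depend on $P$ only through those in the conditions.*

**Proof of Theorem 1** Let $J=\lceil\log\log(M_n+3)\rceil$ and apply Theorem 2 with

$$\pi_j=\max\{j^{-2},\min(1/J,\,J/j^2)\},\qquad\Pi=4.$$

Then $\pi_j\ge1/J$ for $j\le J$. Taking $\eta_0=c_0^{-1/\alpha}$ ensures T3, and the first inequality follows. The second is trivial. By Hoeffding's inequality, using $\hat m$ instead of the best $m$ costs at most $C\log n/\sqrt n$ in expectation, so Theorem 3 gives the third. ■

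**Remarks:**

1. Take $\pi_j=j^{-1-\delta}$ with $0<\delta\le1$. Theorem 2 then gives a single law, not depending on $n$, under which $\Delta(F_m)\ge c(\log\log m)^{-1-\delta}$ for all $16\le m\le M_n$, with probability tending to one.

2. Both values of $M_n$ eventually exceed the stopping times $n^{1-\delta}$ of Bartlett and Traskin (2007). For trees, $M_n$ is within a power of $\log n$ of the time $O(n^2)$ by which the sample has been perfectly separated, Bickel, Ritov and Zakai (2006, Theorem 7).

3. For $m$ above a constant, the proof of Theorem 2 uses only $L_n(F_m)\le1$ and the conclusions of Lemma 4 below. These hold by definition if $F_m$ minimizes $L_n$ subject to $\|F\|\le\sqrt m$. So the lower bound also holds for regularized boosting in the sense of Lugosi and Vayatis (2004), at every radius between a constant and $\sqrt{M_n}$.

## 3. The Sample Algorithm

Our first lemma says that $m$ steps of boosting behave like minimization over a ball of radius about $\sqrt m$. Let $e_m=P_n(YF_m(X)\le1)$.

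**Lemma 4** *There is $C=C(W,\nu)$ such that, if $0<\varepsilon\leq 1/2$ and $e_t\ge\varepsilon$ for all $t\le m$, then*

*a) $\|F_m\|\le e^{C/\varepsilon}\sqrt m$;*

*b) $L_n(F_m)\le L_n(G)+\varepsilon$ for every $G$ with $e^{C/\varepsilon}(1+\|G\|)^2\le m$.*

The proof, in Appendix A, is a quantitative form of the Gauss-Southwell argument of Bickel, Ritov and Zakai (2006, Theorem 1). For AdaBoost, Mukherjee, Rudin and Schapire (2013) have a bound that is polynomial in $1/\varepsilon$, with a higher power of $\|G\|$. We can afford a poor dependence on $\varepsilon$. What we need is that the powers in a) and b) match.

The second lemma compares the sample with the population. Let $T_n=(M_n\log n)^{1/2}$ and $Z=(X,Y)$.

**Lemma 5** *Assume H1. Let $f(z,t)$ be 1-Lipschitz in $t$, with $|f(z,0)|\le1$. With probability at least $1-C/(\log n)^2$,*

$$|(P_n-P)f(Z,F(X))|\le\frac{1+P|F|+P_n|F|}{\log n}\qquad\text{for all }F\text{ with }\|F\|\le T_n.$$

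The proof is in Appendix B.

## 4. The Lower Bound

We place a pattern of $K$ vertical and $K$ horizontal stripes in a region where $\eta>0$. Fitting its main effects costs a norm of about $K$, while fitting its interaction costs a higher power of $K$. Between these two costs there is a plateau on which boosting fits an additive model, and we arrange that the additive fit has the wrong sign. The plateau has a fixed length on the scale of $\log\log m$. Hence $O(\log\log n)$ patterns are enough to cover all $m\le M_n$.

### 4.1 An Additive Fit with the Wrong Sign

Let $\widetilde W(z,t)=\frac{1+z}2W(t)+\frac{1-z}2W(-t)$, so that $L(F)=P\widetilde W(\eta,F)$. Then

$$\partial_t\widetilde W(z,t)=v(t)-z\,w(t),$$

where $(v,w)$ is $(\sinh t,\cosh t)$, $(t/2,1)$ or $(\tanh(t\log2),1)$ for the three losses. Put $\eta^*=v/w$, an odd increasing function. The pointwise minimizer $F^*$ of $\widetilde W(\eta,\cdot)$ solves $\eta^*(F^*)=\eta$.

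Fix $\theta>0$ with $\eta^*(3\theta)<1$, and $q\le1/8$ with $1/q$ an integer. For $A,B\in\{0,1\}$ define

$$G_0(A,B)=\theta(3-2A-2B),\qquad \eta_{AB}=\eta^*(G_0)+\frac{2v(\theta)(A-q)(B-q)}{w(G_0)}.$$

We take $q$ so small that $\eta_{00}<1$. Inspection of the four cells gives

$$(1-4q)\eta^*(\theta)\le\eta_{AB}<1,\qquad G_0(1,1)=-\theta,\qquad \partial_t\widetilde W(\eta_{AB},G_0)=-2v(\theta)(A-q)(B-q). \tag{3}$$

If $A,B$ are independent Bernoulli variables with mean $q$, the last expression is orthogonal to all additive functions. So $G_0$ is the best additive fit, and it is negative in one cell although $\eta_{AB}$ is positive in all four.

For this four point distribution, let $\bar t$ be the best constant fit. Let $\delta_1>0$ be the excess $W$ risk of $\bar t$, and $\delta_2>0$ that of $G_0$.

### 4.2 The Distribution

Fix an integer $r\ge100$ and put $K_j=2^{\lceil\exp(j/r)\rceil}$. Take $j_0$ so large that, for $j\ge j_0$, the $K_j$ are strictly increasing and $K_j\ge2\Pi j^2$.

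Let $I_{j_0},I_{j_0+1},\dots$ be consecutive intervals starting at $0$, where $|I_j|$ is the power of two in $(\pi_j/(2\Pi),\pi_j/\Pi]$. They lie in $[0,1]$. Their lengths are nonincreasing and $\pi_j\ge j^{-2}$, so the endpoints of $I_j$ are multiples of $1/K_j$. Define the strips

$$S_j=I_j\times[0,1]^{d-2}\times[1/2,1],\qquad p_j=\operatorname{vol}(S_j)\ge\frac{\pi_j}{4\Pi}\ge\frac1{4\Pi j^2}.$$

For each $j$, cut $I_j$ and $[1/2,1]$ into intervals of length $1/K_j$. Cut each of these into $1/q$ equal parts, and mark one part. On $S_j$, let $A$ indicate that $x_1$ is in a marked part, and let $B$ indicate the same for $x_d$. Put

$$\varphi_j=(A-q)(B-q)1_{S_j}.$$

Let $\gamma=2$ for trees and $\gamma=5/4$ for other classes.

**Lemma 6** *Under H1 and H2 the marks can be chosen so that*
$$\sup_{h\in\mathcal H}\Big|\int\varphi_jh\Big|\le CK_j^{-\gamma}\log K_j\qquad\text{for all } j\geq j_0.$$

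The proof is in Appendix B. Fix such marks. Let $b\in\Sigma(\ell,L_0)$ be 1-Lipschitz with values in $[1/8,3/8]$. It will be chosen in the last step of the proof, and no constant before that step depends on it. Let $X$ be uniform and put

$$\eta(x)=\begin{cases}\eta_{AB}&\text{on each }S_j,\\ \eta^*(\theta)\operatorname{sgn}(x_d-b(x'))&\text{elsewhere.}\end{cases}$$

By (3), T2 holds and $|\eta|\ge(1-4q)\eta^*(\theta)$. Also, each label has conditional probability at least some $\rho_0>0$ at every $x$.

### 4.3 Proof of Theorem 2

We shall apply Lemma 5 to $O(\log n)$ nonrandom functions $f$, and Hoeffding's inequality to $O(\log n)$ nonrandom bounded functions. We work on the event, of probability at least $1-C/\log n$, on which all these bounds hold.

*Step 1. Lemma 4 applies up to time $M_n$.* Suppose that $\|F\|\le T_n$ and $L_n(F)\le1$. Lemma 5 with $f=|t|$ gives $P_n|F|\le1+2P|F|$ for large $n$. With $f=(yt)_-$, it and (1) give

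$$\rho_0P|F|\le P(YF)_-\le1+\frac{2+3P|F|}{\log n}.$$

Hence $P|F|+P_n|F|\le C$. With $f=\min\{1,(1-yt)_+\}$ we then obtain $P_n(YF\le1)\ge\rho_0/2$. The bound for $f=(yt)_-$ also gives $P_n(Yh<0)\ge\rho_0/2$ for every $h\in\mathcal H$.

Now suppose that $m<M_n$ and $e_t\ge\rho_0/2$ for all $t\le m$, as is true for $m=0$. Then $\|F_m\|\le C\sqrt m$ by Lemma 4. Considering only the observations with $Yh_m<0$, we have

$$1\ge L_n(F_{m+1})\ge(\rho_0/2)(a_m-\|F_m\|).$$

So $\|F_{m+1}\|\le2\|F_m\|+2/\rho_0\le T_n$ for large $n$, and therefore $e_{m+1}\ge\rho_0/2$. By induction, for all $m\le M_n$,

$$e_m\ge\rho_0/2,\qquad\|F_m\|\le C\sqrt m,\qquad P|F_m|+P_n|F_m|\le C. \tag{4}$$

*Step 2. Classifying the strips.* Let $m_0\le m\le M_n$, where $m_0$ is a large constant. Let $T$ be the power of two with $T^2\le m<4T^2$, and put $j=\lfloor r\log\log_2T\rfloor$. Below, $o(\cdot)$ refers to $T\to\infty$ and is uniform in $n$. Since $T\le n$, both $j^{-3}$ and $1/\log n$ are $o(p_j)$.

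We classify the strip $S_i$ by $\beta_i=\log K_i/\log T$, and define two bounded functions $G^+$ and $G^-$.

| Type | Range of $\beta_i$ | $G^+$ | $G^-$ |
|---|---|---|---|
| unseen | $\beta_i\ge1+1/r$ | $\bar t$ | $\bar t$ |
| arriving | $1-1/r<\beta_i<1+1/r$ | $\bar t$ | $F^*$ |
| plateau | $(1+1/r)/\gamma\le\beta_i\le1-1/r$ | $G_0$ | $G_0$ |
| leaving | $(1-1/r)/2<\beta_i<(1+1/r)/\gamma$ | $G_0$ | $F^*$ |
| resolved | $\beta_i\le(1-1/r)/2$ | $F^*$ | $F^*$ |

Off the strips both functions equal $F^*$.

For fixed $0<a<a'$ and large $T$, the number of $i$ with $\beta_i$ between $a$ and $a'$ is within 2 of $r\log(a'/a)$. So there are at most 5 arriving strips, at least $r/6$ plateau strips, and at most $5+r\log(2/\gamma)$ leaving strips. All of these have $j/2\le i\le2j$. The two monotonicity assumptions on $(\pi_j)$ then give $1/8\le p_i/p_j\le8$. Consequently

$$L(G^+)-L(G^-)\le8p_j\big\{5\delta_1+(5+r\log(2/\gamma))\delta_2\big\}. \tag{5}$$

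*Step 3. Boosting does as well as $G^+$.* We express $G^+$ through indicators of boxes. The unseen and arriving strips together form one box. So does the part of the upper half of the cube outside all strips. A plateau or leaving strip requires at most $1+2K_i$ boxes, and a resolved strip at most $(1+K_i)^2$. On the lower half of the cube we approximate $F^*$ on an $N$-grid, with $N$ even and of order $T^{1/(2d)}$, at an $L_1$ error of $C/N$.

In total we use at most $CjT^{1-1/r}$ boxes, with bounded coefficients and bounded overlap. Replace each indicator by the function given by H3 with $\varepsilon=j^{-3}$. The result is a uniformly bounded nonrandom function $G$ with

$$\|G\|\le j^CT^{1-1/r},\qquad L(G)\le L(G^+)+o(p_j).$$

Since $\exp(Cj^3)=T^{o(1)}$, Lemma 4 b) applies with $\varepsilon=j^{-3}$. Together with Hoeffding's inequality for $L_n(G)$, it gives

$$L_n(F_m)\le L(G^+)+o(p_j). \tag{6}$$

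*Step 4. Boosting is close to $G^-$.* Let $\chi(t)=\min(t^2,|t|)$, $u=F_m-G^-$ and $\xi=YW'(YG^-)$. Since $W''$ is positive and continuous, there is $c_*>0$, depending only on $W$ and on a bound for $|G^-|$, such that

$$W(YF_m)\ge W(YG^-)+\xi u+c_*\chi(u).$$

The last two terms are Lipschitz in the value of $F_m$. Lemma 5 and (4) therefore give

$$L_n(F_m)\ge L(G^-)+\int\bar\xi u+c_*\int\chi(u)-o(p_j),\qquad\text{where }\bar\xi=\partial_t\widetilde W(\eta,G^-). \tag{7}$$

The function $\bar\xi$ vanishes where $G^-=F^*$. On a plateau strip it equals $-2v(\theta)\varphi_i$. On an unseen strip it is bounded, and it integrates to zero over each cube of the $K_i$-grid, by the definition of $\bar t$. It follows that $\int\bar\xi G^-=0$. By H2 and Lemma 6,

$$\sup_h\Big|\int\bar\xi h\Big|\le C\sum_{\text{unseen}}K_i^{-1}+C\sum_{\text{plateau}}K_i^{-\gamma}\log K_i\le CT^{-1-1/r}\log T.$$

Since $\|F_m\|\le CT$, we obtain $\int\bar\xi u=o(p_j)$. In the same way,

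$$\int\varphi_iu=o(p_j)\qquad\text{for every plateau strip }S_i. \tag{8}$$

Now combine (5), (6) and (7). The plateau strips have total volume at least $rp_j/48$. So for large $T$ one of them, say $S_i$, satisfies

$$\langle\chi(u)\rangle\le\frac{2000}{c_*}\Big\{\frac{\delta_1+\delta_2}r+\delta_2\log(2/\gamma)\Big\}, \tag{9}$$

where $\langle\cdot\rangle$ denotes the average over $S_i$.

*Step 5. The sign is wrong.* We choose the parameters so that $F_m<0$ on a fixed fraction of the set $S_i\cap\{A=B=1\}$. This set has volume $q^2p_i$, and on it $F_m=u-\theta$.

Consider trees first. Choose $\theta$ and then $q$ so that $(1-4q)\eta^*(\theta)\ge\eta_0$. This is possible for all the values of $\eta_0$ named in the theorem. Since $\gamma=2$, we can next choose $r$ so that the right side of (9) is at most $q^2\chi(\theta)/2$. Then $u<\theta$ on at least half of the set, as required.

For other classes, take $\theta$ and $q$ small and $r=1/q$. In this argument the constants $C$ depend only on $W$. The values $F^*,G_0,\bar t$ are $O(\theta)$, so $c_*\ge1/C$. Comparing $\bar t$ with the constant that is optimal in the cell $A=B=0$ gives $\delta_1\le C\theta^2q$. Strong convexity on $[-1,1]$ and (3) give $\delta_2\le C\theta^2q^2$. Thus (9) yields $\langle\chi(u)\rangle\le C\theta^2q^2$.

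Let $\langle\cdot\rangle_{AB}$ be the average over the part of $S_i$ with given values of $A$ and $B$. Then $\langle\chi(u)\rangle_{11}\le C\theta^2$, while the other three averages of $\chi(u)$ are at most $C\theta^2q$. Since $|u|\le\chi(u)^{1/2}+\chi(u)$, the other three averages of $|u|$ are at most $C\theta\sqrt q$. Moreover,

$$\int\varphi_iu=p_iq^2(1-q)^2\big(\langle u\rangle_{11}-\langle u\rangle_{10}-\langle u\rangle_{01}+\langle u\rangle_{00}\big).$$

By (8), $|\langle u\rangle_{11}|\le C\theta\sqrt q+o(1)\le\theta/2$, provided $q$ is small and $T$ is large. Hence $\langle F_m\rangle_{11}\le-\theta/2$. Put $z=\langle1(F_m<0)\rangle_{11}$. By Cauchy-Schwarz,

$$\theta/2\le\big\langle(\theta+|u|)1(F_m<0)\big\rangle_{11}\le\theta z+C\theta\sqrt z+C\theta^2.$$

For small $\theta$ this forces $z\ge c$. We take $\eta_0=\eta^*(\theta)/2$.

In both cases $\eta\ge\eta_0$ on $S_i$, so $\Delta(F_m)\ge cp_i\ge c\pi_j$. Let $k=\lceil\log\log(m+3)\rceil$. Then $j\le2rk$, and so $\pi_j\ge\pi_{2rk}\ge\pi_k/(4r^2)$. This proves the theorem for $m\ge m_0$.

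*Step 6. The first $m_0$ iterates.* It suffices to choose $b$ so that the Bayes set is at a positive $L_1$ distance from the family $\mathcal C$ of sets $\{F\ge0\}$, where $F$ is a combination of at most $m_0$ base classifiers.

For trees, take $b(x')=1/4+sx_1$ with $s=\min(L_0,1/8)$. Any such $F$ is free of $x_1$ on some interval of length at least $1/(k_0m_0)$. If $x_d$ lies in the middle third of the range of $b$ over that interval, the Bayes rule takes each sign on at least a third of the interval. The distance is therefore at least $s/(3k_0m_0)^2$.

In general, $\mathcal C$ is a VC class by H1, so its $L_1$ covering numbers at radius $\varepsilon$ are bounded by a power of $1/\varepsilon$. The infinitely differentiable functions $b$ allowed in Section 4.2 contain cubes of every finite dimension. The covering numbers of the corresponding Bayes sets therefore obey no such bound, and one of these sets lies outside the closure of $\mathcal C$. ■

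## 5. Achieving the Rate

The training loss is bounded and decreasing, so there are long periods during which it hardly moves. During such a period $F_m$ cannot be much improved on the cells where it is constant, which forces its sign to be mostly right. This is the energy increment idea of regularity lemmas, as in Frieze and Kannan (1999); Błasiok et al. (2024) use it in a related way for calibration. To get the exact order under T3 we localize it with a martingale stopping time.

### 5.1 Comparison with a Histogram

Put

$$J=\lfloor\tfrac14\log_2\log_2n\rfloor,\qquad\varepsilon=J^{-2},\qquad N_j=2^{2^j},\qquad N=N_{3J+1}=n^{o(1)}.$$

For $J\le j\le3J+1$, let $\mathcal G_j$ be the $N_j$-grid, and let $\mu_j$ be the conditional expectation of $|\eta(X)|$ given the cube of $\mathcal G_j$ that contains $X$. This is a martingale with values in $[0,1]$. Call a quantity *negligible* if it is at most $e^{C/\varepsilon}(N_J^{-c}+n^{-c})$. Such a quantity is $o(\varepsilon)$.

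By the inequalities of Hoeffding and of Vapnik and Chervonenkis, the following hold with probability $1-o(1/n)$.

(i) $|(P_n-P)1_Q|+|(P_n-P)Y1_Q|\le n^{-1/3}$ for every cube $Q$ of these grids.

(ii) For every combination $F$ of at most $N$ base classifiers, the sample and population error rates of $\operatorname{sgn}F$ differ by at most $n^{-1/3}$.

For (ii), note that these rules produce at most $n^{CN}$ labelings of $n$ points. We work on this event. If $e_m<\varepsilon$ for some $m\le N$, then $\Delta(F_m)\le2\varepsilon$ by (ii), and Theorem 3 holds. We may therefore assume that Lemma 4 applies for all $m\le N$.

For $|z|\le1$ define

$$\psi(z)=1-\min_{|t|\le1/\varepsilon}\widetilde W(z,t).$$

This function is even and convex, with Lipschitz constant at most $e^{C/\varepsilon}$. Since $\psi(0)=0$ and $\psi(1)\le1$, we have $\psi(z)\le|z|$. Taking $t$ to be a small multiple of $z$ shows that $\psi(z)\ge cz^2$. Also, for all real $t$,

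$$\widetilde W(z,t)\ge1-\psi(z)-C\varepsilon,\qquad\text{and}\qquad\widetilde W(z,t)\ge1\ \text{ if }zt\le0. \tag{10}$$

The second claim follows from (1). For the first, it remains by symmetry to consider $z\geq 0$ and $t>1/\varepsilon$. Each of our losses has a point $t'\in[0,1/\varepsilon]$ with $W(t')\le C\varepsilon$. As $W(-t')\le W(-t)$, we get $\widetilde W(z,t')\le\widetilde W(z,t)+C\varepsilon$.

Let $J\le j\le3J$ and $m\le N_j$. Call a cube of $\mathcal G_{j+1}$ *good* if both $F_m$ and $g=\operatorname{sgn}(x_d-b(x'))$ are constant on it. By H2, T1 and T2, the other cubes have total probability at most $Cm/N_{j+1}+CN_{j+1}^{-\min(\ell,1)}$, which is negligible. Let $\mathcal E=\mathcal E(j,m)$ be the union of the good cubes on which $\operatorname{sgn}F_m\ne g$. Then

$$\Delta(F_m)\le P[\mu_{j+1}1_{\mathcal E}]+\varepsilon. \tag{11}$$

We claim that, for every union $U$ of cubes of $\mathcal G_{j+1}$,

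$$P_n[W(YF_m)1_U]\ge P\big[\big(1-\psi(\mu_{j+1})+\psi(\mu_{j+1})1_{\mathcal E}\big)1_U\big]-C\varepsilon. \tag{12}$$

Since $W\ge0$, we may discard the cubes that are not good. A good cube $Q$ contributes $P_n(Q)\widetilde W(\hat z,F_m)$, where $\hat z$ is the sample mean of $Y$ on $Q$. By (10), $\widetilde W(\hat z,F_m)\geq 1-\psi(\hat z)-C\varepsilon$. If $Q\subset\mathcal E$, we may replace $\psi(\hat z)$ here by $\psi((g\hat z)_-)$.

The maps $(p,y)\mapsto p\psi(y/p)$ and $(p,y)\mapsto p\psi((y/p)_-)$ have Lipschitz constants at most $e^{C/\varepsilon}$ on $\{|y|\le p\}$. So by (i) we can replace sample quantities by population ones at a negligible total cost. The population value of $g\hat z$ is $\mu_{j+1}\ge0$, and (12) follows.

Let $G_i$ take, on each $Q\in\mathcal G_i$, the value minimizing $\widetilde W(E(Y|X\in Q),t)$ over $|t|\le1/\varepsilon$. Outside a set of negligible probability, $|E(Y|X\in Q)|=\mu_i$. By (i) again, for every union $U$ of cubes of $\mathcal G_i$,

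$$P_n[W(YG_i)1_U]\le P[(1-\psi(\mu_i))1_U]+C\varepsilon. \tag{13}$$

### 5.2 Proof of Theorem 3

*Part a).* For $2J<j\le3J$, let $\operatorname{Av}_j$ denote the average over the times $m=2^k$ with $2^{j-1}\le k<2^j$. All sums over $j$ are over this range. We shall show that

$$\sum_j\operatorname{Av}_j\,P[\mu_{j+1}1_{\mathcal E}]\le C. \tag{14}$$

By (11), some $m$ then has $\Delta(F_m)\le C/J$, which is the assertion.

Fix an integer $0\le l\le\lceil\log_2J\rceil$. Put $t=2^{-l}$ and $s=2l+3d$, so that $s\le J$ for large $n$. Let $\tau$ be the first $i\in[J,3J+1]$ with $\mu_i\le t$, and $\tau=\infty$ if there is none. The conditional mean of $|\eta|$ on $\{\tau<\infty\}$ is at most $t$. So $|\eta|\le2t$ on at least half of this event, and T3 gives

$$P(\tau<\infty)\le Ct^\alpha. \tag{15}$$

Given $j$, put $i=j-s$ and $U=\{\tau\le i\}$, a union of cubes of $\mathcal G_i$. Since $\psi(z)\ge cz^2$,

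$$P[\mu_{j+1}1_{\mathcal E}1(t/2<\mu_{j+1}\le t)]\le tP(j-s<\tau\le j+1)+\frac Ct P[\psi(\mu_{j+1})1_{\mathcal E}1_U]. \tag{16}$$

The first term on the right sums over $j$ to at most $(s+1)tP(\tau<\infty)$.

For the second, compare $F_m$ with $F'=F_m+(G_i-F_m)1_U$. By (2) and Lemma 4 a), $\|F'\|\le e^{C/\varepsilon}N_i^d\sqrt m$. Hence Lemma 4 b) applies to $F'$ at time $m'=mN_i^{3d}$. Note that $m'\le N_{j+1}$, because $2^s\ge3d$. Subtracting (13) from (12), we obtain

$$P[\psi(\mu_{j+1})1_{\mathcal E}1_U]\le P[(\psi(\mu_{j+1})-\psi(\mu_{j-s}))1_U]+\{L_n(F_m)-L_n(F_{m'})\}+C\varepsilon. \tag{17}$$

We bound the first two terms on the right after summing over $j$.

Write the first as a sum of $s+1$ increments of the submartingale $\psi(\mu_a)$. In the increment from $a$ to $a+1$, enlarging $U$ to $\{\tau\le a\}$ can only increase the expectation. Each $a$ occurs for at most $s+1$ values of $j$. The sum over $j$ is therefore at most

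$$(s+1)\sum_{a=J}^{3J}P[(\psi(\mu_{a+1})-\psi(\mu_a))1(\tau\le a)]=(s+1)P[(\psi(\mu_{3J+1})-\psi(\mu_\tau))1(\tau\le3J)].$$

Since $0\le\psi(z)\le|z|$, optional stopping bounds this by $(s+1)tP(\tau<\infty)$.

For the term in braces, let $\Lambda(k)=L_n(F_{2^k})$, a nonincreasing sequence in $[0,1]$. The term is $\Lambda(k)-\Lambda(k+3d\,2^{j-s})$. In the sum over $k$, each unit decrement of $\Lambda$ is counted at most $3d\,2^{j-s}$ times. Thus

$$\sum_j\operatorname{Av}_j\{L_n(F_m)-L_n(F_{m'})\}\le6d\,2^{-s}\sum_j\big(\Lambda(2^{j-1})-\Lambda(2^{j+1})\big)\le12d\,2^{-s}.$$

Combining these bounds with (15)–(17) gives

$$\sum_j\operatorname{Av}_jP[\mu_{j+1}1_{\mathcal E}1(t/2<\mu_{j+1}\le t)]\le C\big\{(l+1)2^{-\alpha l}+2^{-l}+2^l/J\big\}.$$

The sum of the right side over $0\le l\le\lceil\log_2J\rceil$ is bounded. The remaining values of $\mu_{j+1}$ are below $1/J$ and contribute at most 1. This proves (14).

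*Part b).* Take $2J<j\le3J-3d$ and $m=N_j$. Approximate $G_{j+1}$ cube by cube, using H3 with accuracy $e^{-C/\varepsilon}$ for a large $C$. This gives a nonrandom $F'$ with

$$|F'|\le1/\varepsilon,\qquad\|F'\|\le e^{C/\varepsilon}N_{j+1}^d,\qquad L(F')\le1-P\psi(\mu_{j+1})+C\varepsilon.$$

By Hoeffding's inequality we may also assume that $L_n(F')\le L(F')+\varepsilon$ for all these $j$. Lemma 4 b), and (12) with $U$ the whole cube, give

$$P[\psi(\mu_{j+1})1_{\mathcal E}]\le L_n(F_{N_j})-L_n(F_{N_{j+1+3d}})+C\varepsilon.$$

The sum of the right side over $j$ is bounded, and $\psi(\mu_{j+1})\ge c\eta_0^2$. Hence $P(\mathcal E)\le C/J$ for some $j$, and (11) completes the proof. ■

## 6. Conclusions

In the Mammen–Tsybakov model, early stopped boosting of trees is uniformly consistent, with exact rate $1/\log\log n$. To guarantee regret $\epsilon$ it needs a number of observations, and of steps, that is doubly exponential in $1/\epsilon$. Neither the smoothness of the boundary nor the margin exponent affects this order.

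The obstacle is bias: for fixed $m$ the lower bound persists as $n\to\infty$. Short weighted votes of trees can approximate the Bayes rule well, but minimizing a smooth convex loss does not find them. Regularity assumptions on $\eta$ in the known polynomial rate results for boosting therefore cannot be replaced by regularity of the boundary alone.

These are worst case asymptotic statements, and the constant in the lower bound is small. They do not cover iterates after $M_n$, trees whose size grows with $n$, trees with separately fitted real leaf values, or the hinge loss.

## Appendix A. Proof of Lemma 4

Put

$$g_t=L_n(F_t)-L_n(F_{t+1}),\qquad\lambda_t=-L_n'(F_t;h_t^*),\qquad\kappa_t=P_nW''(YF_t).$$

Then $g_t\ge0$, $\sum g_t\le1$ and, by (1), $\kappa_t\le C$. Since $h^2=1$, the last inequality in (1) gives, for every $h\in\mathcal H$,

$$\kappa_te^{-C|a|}\le\frac{d^2}{da^2}L_n(F_t+ah)\le\kappa_te^{C|a|}. \tag{18}$$

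This use of the third derivative is as in Bach (2010).

a) By (1), $P_n(YF_t\le-2/\varepsilon)\le\varepsilon/2$. So for $t\le m$ at least a fraction $\varepsilon/2$ of the margins lie in $[-2/\varepsilon,1]$, and $\kappa_t\ge e^{-C/\varepsilon}$. Expanding around $F_{t+1}$, and using B2 and (18), we get for $t<m$

$$g_t\ge\kappa_{t+1}\int_0^{a_t}(a_t-a)e^{-Ca}\,da\ge e^{-C/\varepsilon}\min(a_t^2,a_t).$$

Hence the steps larger than 1 have sum at most $e^{C/\varepsilon}$, and the other steps have sum of squares at most $e^{C/\varepsilon}$. Cauchy-Schwarz gives a).

b) In B1, take $a$ to be a small multiple of $\min(1,\lambda_t/\kappa_t)$. By (18),

$$g_t\ge c\lambda_t\min(1,\lambda_t/\kappa_t).$$

By B2 and (18), $0\ge L_n'(F_{t+1};h_t)\ge-\lambda_t+c\kappa_t\min(1,a_t)$. Therefore

$$g_t\ge c\lambda_t\min(1,a_t)\qquad\text{and}\qquad g_t\ge c\min(\lambda_t,\lambda_t^2). \tag{19}$$

Let $R_t=1+\|G\|+e^{C/\varepsilon}+\sum_{i<t}\min(1,a_i)$. By the bound on the large steps, $R_t\ge\|G\|+\|F_t\|$ for $t\le m$.

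Suppose that $L_n(F_m)>L_n(G)+\varepsilon$. For $t<m$, convexity gives

$$\varepsilon<L_n(F_t)-L_n(G)\le L_n'(F_t;F_t-G)\le\lambda_tR_t.$$

By the first part of (19),

$$g_t\ge c\varepsilon(R_{t+1}-R_t)/R_t\ge c\varepsilon\log(R_{t+1}/R_t).$$

Summing yields $R_m\le e^{C/\varepsilon}(1+\|G\|)$. By the second part of (19), $g_t\ge c\varepsilon^2/R_m^2$ for each $t<m$. So $m\le R_m^2/(c\varepsilon^2)$. If the constant in the lemma is large enough, this contradicts the hypothesis of b). ■

## Appendix B. Proofs of Lemmas 5 and 6

We use two standard facts about a VC class of classifiers; see van der Vaart and Wellner (1996). Its Rademacher average on $n$ points is at most $C/\sqrt n$, and its $L_1$ covering number at radius $\varepsilon$ is at most $C\varepsilon^{-C}$.

**Proof of Lemma 5** Chebyshev's inequality handles $f(Z,0)$, so assume that $f(z,0)=0$. Let $\delta=(\log n)^{-3}$, and let $\sigma_1,\dots,\sigma_n$ be independent random signs. All suprema are over $\|F\|\le T_n$.

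Symmetrize with a ghost sample, keeping the offset as in Liang, Rakhlin and Sridharan (2015). Then apply the contraction inequality, which remains valid when an arbitrary function of $F$ is added inside the supremum (Meir and Zhang, 2003, Lemma 5). For either sign this gives

$$E\sup_F\big\{\pm(P_n-P)f-\delta(P+P_n)|F|\big\}\le\frac2nE\sup_F\sum_{i=1}^n\big\{\sigma_iF(X_i)-\delta|F(X_i)|\big\}. \tag{20}$$

The supremum on the left is nonnegative. By Markov's inequality, it is enough to bound (20) by $C\delta$. When $M_n=n/(\log n)^7$, dropping the offset gives the bound $CT_n/\sqrt n=C\delta$.

For trees, condition on the $X_i$ and replace each coordinate by its rank. Consider the products of dyadic intervals of ranks, of which there are at most $(4n)^d$. Each observation lies in $k=(1+\lceil\log_2n\rceil)^d$ of them. On the sample, every box is a disjoint union of at most $2^dk$ of them. Let $\mathbf v_i$ be the incidence vector of observation $i$, so that $|\mathbf v_i|^2=k$.

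We use a linear version of the self-balancing walk of Alweiss, Liu and Sawhney (2021). Let $C_1=2d+6$ and $\beta=\delta^2/(C_1k\log n)$. Put

$$\mathbf s_0=0,\qquad\zeta_i=\beta\,\mathbf v_i^T\mathbf s_{i-1},\qquad\mathbf s_i=\mathbf s_{i-1}+(\sigma_i-\zeta_i)\mathbf v_i.$$

These quantities are linear in the signs. If $\operatorname{Cov}(\mathbf s_{i-1})\preceq\beta^{-1}I$, then

$$\operatorname{Cov}(\mathbf s_i)\preceq\beta^{-1}(I-\beta\mathbf v_i\mathbf v_i^T)^2+\mathbf v_i\mathbf v_i^T=\beta^{-1}I-(1-\beta k)\mathbf v_i\mathbf v_i^T\preceq\beta^{-1}I.$$

So this bound holds for all $i$, and $\operatorname{Var}\zeta_i\le\beta k$. By Hoeffding's inequality, with probability $1-O(n^{-3})$, all $|\zeta_i|\le\delta$ and all coordinates of $\mathbf s_n$ are at most $(C_1\log n/\beta)^{1/2}$ in absolute value. A tree is a signed sum of at most $k_0$ box indicators, so on that event

$$\sum_i\big\{\sigma_iF(X_i)-\delta|F(X_i)|\big\}\le\sum_i(\sigma_i-\zeta_i)F(X_i)\le\frac{CT_nk^{3/2}\log n}\delta\le Cn\delta.$$

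The last step uses $T_n=n/(\log n)^{3d/2+7}$. Off that event the sum is at most $nT_n$. Thus (20) is at most $C\delta$. ■

**Proof of Lemma 6** Write $K=K_j$. The integral of $A-q$ over any subinterval of $I_j$ is at most $2/K$ in absolute value, and similarly for $B-q$. Hence $|\int_D\varphi_j|\le4/K^2$ for every box $D$. This proves the lemma for trees, with any marks.

For other classes, choose the marks independently and uniformly. Fix $h$. Index the intervals of length $1/K$ on the $x_1$ axis by $i$, and those on the $x_d$ axis by $k$. Let $V_{ik}$ be the integral of $\varphi_jh$ over the set where $x_1$ is in interval $i$ and $x_d$ is in interval $k$. It depends only on the marks in these two intervals, and it has conditional mean zero given either one.

This set consists of $K^{d-2}$ cubes of the $K$-grid. Let $\omega_{ik}\in[0,1]$ be the fraction of them on which $h$ is nonconstant. Since $\varphi_j$ integrates to zero over each cube, H2 gives

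$$|V_{ik}|\le\omega_{ik}K^{-2},\qquad\sum_{i,k}\omega_{ik}\le CK.$$

Call $i$ *light* if $\sum_k\omega_{ik}\le\sqrt K$, and *heavy* otherwise. Given the marks on the $x_d$ axis, the sums $\sum_kV_{ik}$ for light $i$ are independent and centered. The squares of their bounds add up to at most $K^{-4}\cdot\sqrt K\cdot CK=CK^{-5/2}$.

There are at most $C\sqrt K$ heavy indices, so $\sum_{i\text{ heavy}}\omega_{ik}\le C\sqrt K$ for every $k$. Given the marks on the $x_1$ axis, the same argument therefore applies to the sums $\sum_{i\text{ heavy}}V_{ik}$, indexed by $k$. By Hoeffding's inequality,

$$\Pr\Big(\Big|\int\varphi_jh\Big|>tK^{-5/4}\Big)\le4e^{-ct^2}.$$

Take $t=C\sqrt{\log K}$ and apply a union bound over an $L_1$ net of $\mathcal H$ of radius $K^{-2}$ and size at most $CK^C$. With positive probability the marks satisfy the lemma. ■

**Note: H3 for half-spaces.** Choose a smooth $G$ supported in the unit cube, with $0\le G\le1$, $\int G\ge1-\varepsilon$, and derivatives of order $k$ bounded by $C_k\varepsilon^{-k}$. Fourier inversion in polar coordinates gives

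$$G(x)=\int_{|\omega|=1}g_\omega(\omega\cdot x)\,d\omega,\qquad\hat g_\omega(y)=c|y|^{d-1}\hat G(y\omega).$$

Each $g_\omega$ vanishes at infinity, so $g_\omega(t)=\frac12\int g_\omega'(a)\operatorname{sgn}(t-a)\,da$. By Cauchy-Schwarz and Plancherel's identity, $\int|g_\omega'|$ is at most a constant times the sum of the $L_2$ norms of $y\hat g_\omega(y)$ and its derivative. This is at most $C\varepsilon^{-C}$, and hence $\|G\|\le C\varepsilon^{-C}$. The representation holds on all of $\mathbb R^d$, and affine maps preserve half-spaces, so it transfers to every box with the same bound.
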